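# A Short Convergence Proof for the Stochastic Frank-Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lafond, Wai and Moulines (2015) studied the Frank-Wolfe algorithm with gradient errors of order $\sqrt{\eta_t^\Delta/t}$. They showed that the objective error has at most the same order, and that it is $\mathcal O(\eta_t^\Delta/t)$ for a strongly convex objective with an interior minimizer. We give a short, self-contained proof of both bounds, with the original constants and for every step-size parameter. For the fast rate, each step is compared with a step toward a point on the far side of the minimizer, placed so that the extra decrease exactly cancels the error. The resulting induction is linear. It needs no duality gap, no case distinction and no burn-in period. A variant divides the constant in the fast rate by six.

## 1 Introduction

Let $\mathcal C$ be a bounded convex subset of a Euclidean space $\mathbf E$, and let $f$ be convex and differentiable. The problem under study is

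$$\min_{\theta\in\mathcal C} f(\theta), \tag{1}$$

and $\theta^\star$ denotes a solution. The gradient at the $t$th iterate is known only up to an error $\epsilon_t$:

$$\hat\nabla f(\theta_t)=\nabla f(\theta_t)+\epsilon_t . \tag{2}$$

Running the method of Frank and Wolfe (1956) on these estimates gives the stochastic Frank-Wolfe (sFW) algorithm. As usual, the minima in (1) and (3) are assumed to be attained.

**Algorithm 1 (sFW).** Fix an integer $K\ge1$ and a starting point $\theta_1\in\mathcal C$. For $t=1,2,\dots$, set $\gamma_t=K/(t+K-1)$ and

$$a_t\in\arg\min_{a\in\mathcal C}\langle a,\hat\nabla f(\theta_t)\rangle,\qquad \theta_{t+1}=\theta_t+\gamma_t(a_t-\theta_t). \tag{3}$$

Our purpose is to simplify the proof of the convergence theorem for this algorithm (Lafond et al., 2015, Theorem 1).

**Organization.** Section 2 states the theorem and proves it in full. Section 3 applies the same induction to other step sizes and error rates. It is not needed for the theorem.

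**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm. Gradient errors are measured in an arbitrary norm $\|\cdot\|$, whose dual is $\|\cdot\|_\star$. We set

$$\rho:=\sup_{\theta,\theta'\in\mathcal C}\|\theta-\theta'\|_\star,\qquad n_t:=t+K-1 .$$

### 1.1 Contributions & Related Works

The errors are controlled by the following assumption.

**H1.** *There are $\sigma>0$, $\Delta\in[0,1]$ and a non-decreasing sequence $\eta_t^\Delta\ge1$ such that the event*

$$\|\epsilon_t\|\le\sigma\sqrt{\eta_t^\Delta/n_t}\quad\text{for all } t\ge1 \tag{4}$$

*has probability at least $1-\Delta$.*

Lafond et al. (2015) also require $\eta_t^\Delta/n_t$ to decrease to zero. We do not use this.

The difficulty of the theorem lies in the fast rate. The original proof imports a lower bound on the duality gap from (Lacoste-Julien and Jaggi, 2013). For $h_t=f(\theta_t)-f(\theta^\star)$, this gives a nonlinear recursion of the form

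$$h_{t+1}\le h_t-\text{const}\cdot\gamma_t\sqrt{h_t}+\text{error}.$$

The induction then splits into two cases according to the size of $h_t$. One case closes only after a threshold time, so the earlier iterations are treated separately by means of the slow rate. The revised paper (Lafond et al., 2016) works with the same type of recursion.

For exact gradients and an interior minimizer, Wirth et al. (2023a, Theorem 3.6) prove an $\mathcal O(1/t^2)$ rate. They too use a burn-in period and a two-case induction on a nonlinear recursion. Wirth et al. (2023b) give affine-invariant versions based on growth conditions for the duality gap.

Our proof never forms the nonlinear recursion. It uses the induction hypothesis to *choose the comparison point*, and the step then follows from convexity along a line. This removes the gap lemma, the two cases, the threshold and the dependence on the slow rate. All values of $K$ are treated at once.

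Several ingredients come from earlier work.

- The one-step estimate and the induction for the slow rate are standard (Jaggi, 2013; Freund and Grigas, 2013; Lafond et al., 2015). We only condense them.
- Viewing a step as a minimization over a contracted copy of $\mathcal C$ is due to Nesterov (2018). See also (Richtárik and Tovmasyan, 2026), where prescribed step sizes are analyzed by comparison with $\theta^\star$ itself.
- The use of a ball around an interior minimizer is classical (Guélat and Marcotte, 1986). Lacoste-Julien and Jaggi (2013) obtain their gap bound by extending the ray from the iterate through $\theta^\star$ to the boundary. Our comparison point lies on that ray.
- Garber and Hazan (2016) turn an inductive bound on the objective into a distance bound in order to set the radius of a local oracle.

What is new, as far as we know, is the choice of the point on the ray and the induction that results from it.

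## 2 Main Results

Three assumptions concern $f$ and $\mathcal C$.

**H2.** *The function $f$ has finite curvature:*

$$C_f:=\sup_{x,s\in\mathcal C,\ \gamma\in(0,1]}\frac2{\gamma^2}\Big(f(x+\gamma(s-x))-f(x)-\gamma\langle\nabla f(x),s-x\rangle\Big)<\infty .$$

**H3.** *For some $\mu>0$ and all $x,y\in\mathcal C$,*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|_2^2 .$$

**H4.** *The minimizer is an interior point: $\delta:=\inf_{s\in\partial\mathcal C}\|s-\theta^\star\|_2>0$.*

The constants in the theorem are

$$B:=\rho\sigma+\frac{KC_f}2,\qquad D':=\Big(1+\frac1{2K-1}\Big)B,\qquad D:=3\Big(1+\frac1K\Big)\frac{B^2}{\mu\delta^2}.$$

**Theorem 1** (Lafond et al., 2015). *Under H1 and H2, with probability at least $1-\Delta$, the iterates of Algorithm 1 satisfy*

$$f(\theta_t)-f(\theta^\star)\le D'\sqrt{\frac{\eta_t^\Delta}{t+K-1}}\qquad\text{for all }t\ge2. \tag{5}$$

*If H3 and H4 hold as well, then on the same event*

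$$f(\theta_t)-f(\theta^\star)\le D\,\frac{\eta_t^\Delta}{t+K-1}\qquad\text{for all }t\ge2. \tag{6}$$

**Remark 1.** The 2015 text prints $\|\cdot\|$ in the definition of $\delta$. The revised paper prints $\|\cdot\|_2$, and H4 follows it.

The norms in H3 and H4 cannot be unrelated. Take $f(\theta)=\theta^2/2$ on $[-1,1]$, $\|\cdot\|=10|\cdot|$, $\epsilon_t=0$ and $K=\sigma=\eta_t^\Delta=\theta_1=1$. Then $f(\theta_2)=1/2$, whereas (6) with $\delta=10$ would give $f(\theta_2)<0.15$.

The proof below works with any one norm used in both H3 and H4. The 2015 wording also follows from Theorem 1 whenever $\|\cdot\|\le\|\cdot\|_2$. This covers the $\ell_\infty$ and operator norms used in that paper's applications.

**Proof.** We work on the event (4). After a translation, we may assume $\theta^\star=0$ and $f(0)=0$. Convexity then gives

$$f(\alpha x)\le\alpha f(x)\qquad(x\in\mathcal C,\ 0\le\alpha\le1). \tag{7}$$

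Set

$$e_t:=B\sqrt{\eta_t^\Delta/n_t},\qquad y_t:=(1-\gamma_t)\theta_t\in\mathcal C .$$

Note that $y_1=0$, because $\gamma_1=1$. Since $\gamma_t=K/n_t\le K\sqrt{\eta_t^\Delta/n_t}$ and $\eta_t^\Delta$ is non-decreasing,

$$\rho\|\epsilon_t\|+\gamma_tC_f/2\le e_t,\qquad e_t^2\le(1+1/n_t)\,e_{t+1}^2 . \tag{8}$$

For any $s\in\mathcal C$, the choice of $a_t$ gives $\langle\nabla f(\theta_t),a_t-s\rangle\le\langle\epsilon_t,s-a_t\rangle\le\rho\|\epsilon_t\|$. By H2 and (8), and then by convexity,

$$f(\theta_{t+1})\le f(\theta_t)+\gamma_t\langle\nabla f(\theta_t),s-\theta_t\rangle+\gamma_te_t\le f(y_t+\gamma_ts)+\gamma_te_t . \tag{9}$$

The two rates come from two choices of $s$.

**$\mathcal O(\sqrt{\eta_t^\Delta/t})$ bound.** Let $c:=2K/(2K-1)$, so that (5) reads $f(\theta_t)\le ce_t$. Suppose that $f(y_t)\le(1-\gamma_t)ce_t$, which is true for $t=1$. Taking $s=0$ in (9) gives

$$f(\theta_{t+1})\le(1-\gamma_t)ce_t+\gamma_te_t=\Big(1-\frac1{2n_t}\Big)ce_t\le ce_{t+1},$$

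where the last step uses $1-x/2\le(1+x)^{-1/2}$ for $x\ge0$, and (8). This is (5) at $t+1$. By (7), it also gives the induction hypothesis at $t+1$.

**$\mathcal O(\eta_t^\Delta/t)$ bound.** We use three immediate consequences of the assumptions.

- (i) Every $s$ with $\|s\|_2<\delta$ lies in $\mathcal C$, by H4.
- (ii) $\|y\|_2^2\le2f(y)/\mu$ on $\mathcal C$, by H3 at $x=0$, where the gradient vanishes.
- (iii) $C_f\ge\mu\sup_{x,s\in\mathcal C}\|s-x\|_2^2\ge4\mu\delta^2$, by H2 with $\gamma=1$, H3 and (i).

Set

$$b_t:=\frac{3e_t^2}{\mu\delta^2},\qquad\lambda_t:=\frac{e_t}{b_t}.$$

By (8) and (iii), $e_t>0$ and $\gamma_t\lambda_t\le2\mu\delta^2/(3C_f)\le1$.

Suppose that $f(y_t)\le b_t$, which is true for $t=1$, and take $s=-\lambda_ty_t$. By (ii), $\|s\|_2^2\le2\lambda_t^2b_t/\mu=2\delta^2/3$, so $s\in\mathcal C$ by (i). Now (9) and (7) give

$$f(\theta_{t+1})\le f\big((1-\gamma_t\lambda_t)y_t\big)+\gamma_te_t\le(1-\gamma_t\lambda_t)b_t+\gamma_te_t=b_t . \tag{10}$$

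Since $1-\gamma_{t+1}\le n_t/(n_t+1)$, it follows from (7) and (8) that $f(y_{t+1})\le(1-\gamma_{t+1})b_t\le b_{t+1}$. This closes the induction.

Hence (10) holds for every $t\ge1$. By (8) and $n_t\ge K$,

$$f(\theta_{t+1})\le b_t\le(1+1/K)\,b_{t+1}=D\,\eta_{t+1}^\Delta/n_{t+1},$$

which is (6). ∎

## 3 Applications

The induction (10) uses very little about the sequences $\gamma_t$ and $e_t$. Combining it with the classical comparison in the direction of $-\nabla f(\theta_t)$ also improves the constant. The following deterministic statement is proved in Appendix A.

**Proposition 1.** *Assume H2, H3 and H4. Run (3) with any step sizes $\gamma_t\in(0,1]$ such that $\gamma_1=1$. Suppose that the numbers $e_t$ satisfy, for all $t\ge1$,*

$$\rho\|\epsilon_t\|+\gamma_tC_f/2\le e_t,\qquad(1-\gamma_{t+1})\,e_t^2\le e_{t+1}^2 . \tag{11}$$

*Then $f(\theta_{t+1})-f(\theta^\star)\le e_t^2/(2\mu\delta^2)$ for all $t\ge1$.*

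### 3.1 A smaller constant

In the setting of Theorem 1, (8) implies (11). Since $e_t^2\le(1+1/K)e_{t+1}^2$, Proposition 1 shows that (6) holds with $D/6$ in place of $D$.

### 3.2 Other error rates

Keep $\gamma_t=K/n_t$ and replace the bound in (4) by $\sigma(\eta_t^\Delta/n_t)^\alpha$, where $0<\alpha\le\min\{1,K/2\}$. Then $e_t=B(\eta_t^\Delta/n_t)^\alpha$ satisfies (11). The first condition holds because $\alpha\le1$. The second follows from Bernoulli's inequality:

$$1-\gamma_{t+1}\le\Big(\frac{n_t}{n_t+1}\Big)^K\le\Big(\frac{n_t}{n_t+1}\Big)^{2\alpha}.$$

Under H2, H3 and H4, we therefore have, with probability at least $1-\Delta$,

$$f(\theta_{t+1})-f(\theta^\star)\le\frac{B^2}{2\mu\delta^2}\Big(\frac{\eta_t^\Delta}{t+K-1}\Big)^{2\alpha}\qquad\text{for all }t\ge1 .$$

For $K=2$, this recovers the rate of (Lafond et al., 2016, Theorem 2) for an interior minimizer. For exact gradients and $K\ge2$, the choice $\alpha=\eta_t^\Delta=1$ gives an $\mathcal O(1/t^2)$ bound valid from the first step.

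## A Additional Results

**Proof of Proposition 1.** Normalize $\theta^\star=0$ and $f(0)=0$ as before. Inequality (9) and facts (i) and (iii) remain valid. Write $g_t:=\nabla f(\theta_t)$. By H3,

$$f(\theta_t)\le\langle g_t,\theta_t\rangle-\frac\mu2\|\theta_t\|_2^2\le\frac{\|g_t\|_2^2}{2\mu}. \tag{12}$$

This time set

$$u_t:=(1-\gamma_t)f(\theta_t)\ge0,\qquad b_t:=\frac{e_t^2}{2\mu\delta^2},\qquad\lambda_t:=\frac{e_t}{b_t}.$$

By (11) and (iii), $e_t>0$ and $\gamma_t\lambda_t\le4\mu\delta^2/C_f\le1$.

Suppose that $u_t\le b_t$, which is true for $t=1$. Then (12) gives

$$(\lambda_tu_t)^2\le\lambda_t^2b_tu_t=2\mu\delta^2u_t\le\delta^2\|g_t\|_2^2 .$$

In the first inequality of (9), take the infimum over $\|s\|_2<\delta$ and use $\langle g_t,\theta_t\rangle\ge f(\theta_t)$. This yields

$$f(\theta_{t+1})\le u_t-\gamma_t\delta\|g_t\|_2+\gamma_te_t\le(1-\gamma_t\lambda_t)u_t+\gamma_te_t\le b_t ,$$

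which is the claimed bound. Finally, $u_{t+1}\le(1-\gamma_{t+1})b_t\le b_{t+1}$ by (11), which closes the induction. ∎
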